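# The Worst-Case Cost of Shortest Path Plans for Uncapacitated Manufacturing over Alternative Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single product that can be made at several uncapacitated facilities. Each facility stores its own output and has time-invariant setup and production costs. The shortest path algorithm for this problem keeps the product in one facility at a time, and it is known to be inexact. We ask how much it can lose, and how fast the loss falls when $k$ facilities may carry the product at once. With $T$ periods and time-invariant holding costs, the worst-case ratio to the optimum is within 1 of $\sqrt T/2$ for $k=1$, and is $\Theta(T^{1/(4k-2)})$ for every fixed $k$. The ratio stays bounded exactly when $k=\Omega(\log T)$. If holding costs vary over time, the exponent for fixed $k$ becomes $1/(k+1)$ when their ranking across facilities is preserved, and 1 otherwise. We also prove that the algorithm is exact when all costs are time-invariant and demand is nondecreasing.

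## 1. Introduction

This research concerns a product that is qualified at several manufacturing facilities. One facility may offer cheap storage, while another offers cheap setups or a low unit cost. The simplest way to manage such a product is to leave it with one facility until the stock runs out, and only then consider a switch. This rule has a cost. A planner may prefer to meet a thin background demand from one long-lived lot and to make the demand peaks elsewhere.

Wu and Golbasi (1998) embed this single-product problem in a multicommodity flow model and solve it repeatedly within a Lagrangean decomposition. Their Theorems 2 and 3 assert that the simple rule is optimal, so that the problem reduces to a shortest path computation as in Wagner and Whitin (1958). The later version of their work (Wu and Golbasi 2004) revises this claim. It shows that the general-cost problem is NP-complete, gives cost structures under which the shortest path is optimal, and examines cases where it fails. The algorithm is retained as a heuristic that performs well in experiments.

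To our knowledge, no worst-case guarantee is known for this heuristic, and the rules lying between it and unrestricted planning have not been studied. We therefore ask: *what is the cost of allowing at most $k$ facilities to carry the product in any period?* Assuming time-invariant setup and production costs, we answer in three parts.

1. With time-invariant holding costs, the worst-case ratio of the shortest path algorithm is $\sqrt T/2+O(1)$. Two facilities suffice to attain it. The algorithm is exact if demand is also nondecreasing.
2. Under the same costs, the worst-case ratio for fixed $k$ is $\Theta(T^{1/(4k-2)})$. This is our main result: the exponents are $1/2, 1/6, 1/10,\dots$ The upper bound uses a superposition of $k$ path plans, while the lower bound holds for all plans obeying the limit.
3. For fixed $k$, the ratio is $\Theta(T^{1/(k+1)})$ when holding costs vary but keep their ranking, and $\Theta(T)$ when they vary freely.

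Our analysis is closest in spirit to that of Chan et al. (2002). They prove a ratio of $4/3$ for zero-inventory ordering with one stocking point and modified all-unit discounts. Constant worst-case bounds for single-facility heuristics are studied by Bitran et al. (1984) and van den Heuvel and Wagelmans (2010). Cunha et al. (2020) treat the complexity of multi-plant models with transfers, which our model excludes.

We borrow several tools. Lemma 1 is the lower envelope argument of Davenport and Schinzel (1965). Lemma 3 uses the bipartite case of the inequality of Motzkin and Straus (1965). The cutting rule in Theorem 2 resembles the heavy path decomposition of Sleator and Tarjan (1983). The nested blocks of Theorem 6 resemble the instances of Meyerson (2005) for the parking permit problem.

## 2. A Multi-Facility Model with Limited Width

### 2.1 Plans, Lots and Width

There are $m$ facilities and $T$ periods with demands $D_t\ge0$. Facility $j$ has setup cost $K_j$, unit production cost $c_j$, and unit cost $h_{jt}$ for carrying stock from $t$ to $t+1$. All costs are nonnegative. The problem is

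$$\text{Minimize}\quad \sum_{j,t}\,(K_jq_{jt}+c_jx_{jt}+h_{jt}I_{jt})$$

subject to

$$x_{jt}+I_{j,t-1}=b_{jt}+I_{jt},\qquad \sum_j b_{jt}=D_t,\qquad x_{jt}\le Mq_{jt},$$

with $x,I,b\ge0$, $q$ binary, $I_{j0}=I_{jT}=0$, and $M$ large. This is the product subproblem of Wu and Golbasi (1998), with constant production costs and no product-specific cost term.

Facility $j$ is *active* in period $t$ if $x_{jt}+I_{j,t-1}>0$. The *width* of a plan is the largest number of facilities active in one period. Let $z^*$ be the optimal cost, and let $z_k$ be the least cost of a plan of width at most $k$.

A *lot* $A=(j,s)$ is the production at facility $j$ in period $s$. We write $K_A,c_A,h_A$ for the costs of its facility. It can serve a period $t\ge s$ at unit cost
$$u_A(t)=c_j+\sum_{r=s}^{t-1}h_{jr}.$$
Its *span* is the interval from $s$ to the last period it serves. After decomposing the flow into lots, a facility is active exactly on the spans of its lots.

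If a demand is split among lots, moving all of it to the cheapest of them increases neither cost nor width. We therefore regard a plan as an assignment of each *demand period* (one with $D_t>0$) to one lot. Let $u(t)$ be the resulting unit cost. The plan costs $S+V$, where $S$ is the total setup cost and $V=\sum_tD_tu(t)$ is the *variable cost*.

A *path plan* is a plan whose spans are pairwise disjoint. These are the plans over which the shortest path algorithm optimizes, with arcs that cover no demand costing nothing. A plan of width one becomes a path plan, at no greater cost, when each demand is moved to the most recent lot of its facility. Hence the algorithm returns $z_1$.

Holding costs are *stationary* if $h_{jt}=h_j$. They are *ranked* if the facilities can be ordered so that $h_{jt}$ is nondecreasing in $j$ for every $t$. Define
$$\rho_k^{\rm stat}(T)\le\rho_k^{\rm rank}(T)\le\rho_k^{\rm arb}(T)$$
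as the supremum of $z_k/z^*$ under stationary, ranked and arbitrary holding costs, respectively. Each supremum is over instances with $T$ periods, any number of facilities, and $z^*>0$. Each is nondecreasing in $T$, since periods without demand can be appended.

### 2.2 Model Analysis

Given labels on an ordered set of periods, a *run* is a maximal sequence of consecutive members with the same label.

**Lemma 1.** *Consider $n$ candidates, each with a release period and a cost function. Suppose the difference of any two cost functions is monotone once both are released. Label each of a set of periods by its cheapest released candidate, breaking ties by a fixed order. Then no four periods, in increasing order, have labels $A,B,A,B$ with $A\ne B$. There are at most $2n-1$ runs.*

**Proof:** From the second of the four periods onward, both candidates are released. The preference between them can then change only once, which excludes $B,A,B$. Davenport and Schinzel (1965) show that a sequence on $n$ symbols with no equal neighbors and no subsequence $A,B,A,B$ has length at most $2n-1$. □

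**Lemma 2 (Nested plans).** *With ranked holding costs, some optimal plan has the following properties:*

*(a) Each lot serves the period in which it is produced.*

*(b) Each demand period is served by a cheapest lot among those produced by then.*

*(c) No four demand periods, in increasing order, are served by distinct lots in the pattern $A,B,A,B$.*

**Proof:** Take an optimal plan with the fewest lots and, subject to this, the largest sum of production periods. Reassign the demands according to (b), breaking ties by a fixed order. The plan remains optimal, so every lot is still used. The increments of $u_A-u_B$ have constant sign, so Lemma 1 gives (c).

If a lot violated (a), we could postpone it to the first period it serves without raising the cost. This would merge two lots or increase the sum of production periods, a contradiction. □

We call such a plan *nested*, and label each demand period by its lot. The demand periods between two successive runs of $A$ form an *interruption* of $A$. By (a) and (c), whenever two spans meet, one of the lots is produced and used up within a single interruption of the other.

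**Theorem 1.** *If holding costs are stationary and $D_1\le\dots\le D_T$, then $z_1=z^*$.*

**Proof:** Both values are minima of finitely many continuous functions of the costs, so we may assume every $h_j>0$. Suppose a lot $A$ of a nested optimal plan has an interruption $Y$, followed by a run of length $\delta$. All periods after the production of $A$ have positive demand.

Shift the lots inside $Y$, with their assignments, $\delta$ periods later. Let $A$ serve the $\delta$ periods left uncovered. Compared with serving all the affected periods from $A$, the original plan saves
$$\sum_{t\in Y}D_t\,\big(u_A(t)-u(t)\big)$$
in variable cost, and the shifted plan saves
$$\sum_{t\in Y}D_{t+\delta}\,\big(u_A(t)+h_A\delta-u(t)\big).$$
By (b), $u_A(t)\ge u(t)$, so the second saving is strictly larger. Setup costs do not increase, contradicting optimality. Thus there are no interruptions, and the plan is a path plan. □

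For general demand, interruptions can be removed at a bounded price.

**Lemma 3.** *Suppose a set of lots in a nested plan serves exactly $n$ consecutive demand periods and has setup cost $S'$. These periods can be served by a path plan, with spans between the first and last of them, at no greater variable cost and at setup cost at most $(1+\sqrt n/2)S'$.*

**Proof:** Each lot keeps its first run. Let $X$ be a later run of a lot $A$, and let $B$ serve the demand period $t'$ just before $X$. By (c), $t'$ is the last period served by $B$. By (b), for $t\in X$,
$$c_B\le u_B(t')\le u_A(t')\le u_A(t).$$
We may therefore serve $X$ by one new lot at the facility of $A$, or by $|X|$ one-period lots at the facility of $B$. Neither choice raises the variable cost. The smaller added setup cost is
$$\min\{K_A,|X|K_B\}\le\sqrt{|X|K_AK_B}.$$

Draw an arc from $B$ to $A$ for each such run. At most one arc leaves each lot, and it leads to a lot that ends later. The arcs thus form a forest. A two-coloring of this forest gives $\sum K_AK_B\le (S')^2/4$, the sum being over the arcs. Since $\sum|X|\le n$, the Cauchy–Schwarz inequality bounds the added cost by $S'\sqrt n/2$. □

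**Theorem 2.** *We have $\rho_1^{\rm rank}(T)\le1+\sqrt T/2$, and $\rho_k^{\rm rank}(T)\le1+T^{1/(k+1)}$ for every $k\ge1$.*

**Proof:** The first bound is Lemma 3 applied to all lots of a nested optimal plan.

For the second, put $R=T^{1/(k+1)}$. Let $n(A)$ be the number of demand periods in the span of $A$. Call $A$ *large* if $n(A)>R^2$, and *small* otherwise.

The maximal spans of small lots are disjoint and contain only small lots. Apply Lemma 3 inside each. This multiplies their setup cost by at most $1+R/2$, and the resulting spans are disjoint.

Cut each large lot $A$ at every interruption with at least $n(A)/R$ demand periods. A cut transfers the subsequent demands of $A$ to a new lot at the same facility, produced when the next run begins. There are at most $R$ cuts, and the variable cost does not increase.

Suppose pieces of $k$ large lots have spans containing a common period. Order the original lots from outermost to innermost as $A_1,\dots,A_k$. The interruption of $A_i$ containing $A_{i+1}$ was not cut, so $n(A_{i+1})<n(A_i)/R$. Hence $n(A_k)\le T/R^{k-1}=R^2$, a contradiction. Large lots therefore contribute at most $k-1$ to the width, and small lots at most one. □

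## 3. Solution Methodology

Theorem 2 gives each additional facility a factor $R$ of the horizon. With stationary holding costs we can give it a factor $R^4$. The idea is to sort demands by the age of the stock that serves them, and to replace each age class by one path plan.

Throughout this section holding costs are stationary and $R$ is a positive integer. Fix any plan, with setup cost $S$. If period $t$ is served by the lot $(j,s)$, its *age* is $a(t)=t-s$, so that $u(t)=c_j+h_ja(t)$. For a set $P$ of demand periods, let $V_P=\sum_{t\in P}D_tu(t)$.

**Theorem 3 (One layer).**

*(i) If $a(t)<R^2$ on $P$, some path plan serves the demands in $P$ at cost at most $3RS+V_P$.*

*(ii) If $\sigma\le a(t)<R^4\sigma$ on $P$ for a positive integer $\sigma$, some path plan serves the demands in $P$ at cost at most $9RS+4RV_P$.*

**Proof:** Divide time into windows of $W$ periods, with $W=R$ in (i) and $W=R^3\sigma$ in (ii). In both cases all ages on $P$ are below $RW$. We build a separate path plan within each window $\Omega$ that meets $P$.

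Consider only the lots serving $P\cap\Omega$. Call such a lot *young* if it is produced in $\Omega$ or in the preceding window, and *old* otherwise. A lot is young for at most two windows and old for at most $R-1$.

Let $S_\Omega$ be the setup cost of the young lots, let $V_\Omega=V_{P\cap\Omega}$, and put $\mu=S_\Omega+V_\Omega$. Then
$$\sum_\Omega S_\Omega\le2S,\qquad \sum_\Omega\mu\le2S+V_P. \tag{1}$$

Let $A$ be an old lot minimizing $c_A+h_AW$, and let $p$ be this minimum. Put $p=\infty$ if there is no old lot. Old lots serve $\Omega$ at ages exceeding $W$, so $u(t)\ge p$ for each period they serve there. On the other hand, one new lot at the facility of $A$ can serve all of $P\cap\Omega$ at unit cost at most $p$. Over the windows where $A$ exists,
$$\sum_\Omega K_A\le(R-1)S. \tag{2}$$

*Part (i).* If every young lot $B$ has $c_B\ge p$, then $u(t)\ge p$ throughout $P\cap\Omega$. One new lot at the facility of $A$ costs at most $K_A+V_\Omega$.

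Otherwise, take the young lot $B$ with least $c_B$. Now $u(t)\ge c_B$ throughout $P\cap\Omega$. One-period lots at the facility of $B$ cost at most $RK_B+V_\Omega\le RS_\Omega+V_\Omega$. Summing with (1) and (2) proves (i).

*Part (ii).* Give each young lot $B$ the *price* $p_B=c_B+h_B\sigma$. This is a lower bound on $u(t)$ for each period of $P$ that it serves.

*Case 1: every young lot has price at least $p/R$.* Then $u(t)\ge p/R$ throughout $P\cap\Omega$. One new lot at the facility of $A$ costs at most $K_A+RV_\Omega$.

*Case 2: some young lot $B$ has $p_B<p/R$.* We show that a cost of $4R\mu$ suffices.

Call a young lot *heavy* if its setup cost exceeds $\mu/R$, and *light* otherwise. There are at most $R-1$ heavy lots. Let $\theta$ be the minimum of $p$ and the prices of all light lots. Every period of $P\cap\Omega$ served by an old or light lot has $u(t)\ge\theta$.

When $\theta$ is finite, choose a young lot $E$ as follows. If some light lot has price $\theta$, take that lot. Otherwise $\theta=p$, and we take $E=B$. In the first case $K_E\le\mu/R$ and $p_E=\theta$. In the second, $K_E\le\mu$ and $p_E<\theta/R$. In both cases,
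$$c_E+h_E\sigma\le\theta,\qquad K_E\le\mu,\qquad K_Eh_E\sigma\le\mu\theta/R. \tag{3}$$

Apply Lemma 1 to $P\cap\Omega$. The candidates are the heavy lots, with their production periods and unit costs, together with the constant $\theta$ if it is finite. The constant is released from the start. There are at most $R$ candidates, hence at most $2R-1$ runs. At each period $t$, the chosen candidate has value at most $u(t)$.

Serve each run labeled by a heavy lot with one new lot at that facility, produced at the start of the run. Its setup cost is at most $\mu$, and its unit costs are at most $u(t)$.

Serve the runs labeled $\theta$ from the facility of $E$. If $h_E=0$, use one lot per run. Otherwise put $\tau=R\theta/h_E$, which is positive by (3). Divide $\Omega$ into $\lceil W/\tau\rceil$ half-open intervals of length at most $\tau$. Split the runs labeled $\theta$ at the dividing points, and produce one lot at the start of each piece. These lots have unit costs at most
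$$c_E+R\theta\le(R+1)\theta\le(R+1)u(t).$$
The splitting adds at most $W/\tau$ lots. By (3), their setup cost is at most
$$K_E\frac W\tau=R^2\,\frac{K_Eh_E\sigma}{\theta}\le R\mu.$$

All new spans are disjoint, and the cost in Case 2 is at most
$$(2R-1)\mu+R\mu+(R+1)V_\Omega\le4R\mu.$$
Summing over both cases with (1) and (2) gives at most $(R-1)S+4R(2S+V_P)$, which proves (ii). □

### 3.1 The Layering Algorithm

The following steps convert any plan into one of width at most $k$.

**Step 1:** Set $R=\lceil T^{1/(4k-2)}\rceil$.

**Step 2:** Let $P_1$ contain the demand periods with $a(t)<R^2$. For $i=2,\dots,k$, let $P_i$ contain those with $R^{4i-6}\le a(t)<R^{4i-2}$.

**Step 3:** For each $i$, run the shortest path algorithm on the demands in $P_i$, with all other demands set to zero.

**Step 4:** Superpose the $k$ path plans.

**Theorem 4.** *With stationary holding costs, the layering algorithm returns a plan of width at most $k$, at no more than $9kR$ times the cost of the input plan. Consequently,*
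$$\rho_k^{\rm stat}(T)\le9k\,\big\lceil T^{1/(4k-2)}\big\rceil .$$

**Proof:** All ages are below $T\le R^{4k-2}$, so the sets $P_i$ partition the demand periods. Each path plan has at most one active facility in any period. Apply Theorem 3(i) to $P_1$, and Theorem 3(ii) with $\sigma=R^{4i-6}$ to each other $P_i$. The total cost is at most $(9k-6)RS+4RV\le9kR(S+V)$. Taking an optimal plan as input gives the last claim. □

### 3.2 Managerial Insights Related to the Layers

The layers divide a product by how long its stock waits. One layer handles short-lived stock, and each further layer handles an older range of ages. Every layer follows the rule of one facility at a time, although it may change facilities often. Section 4 shows that, for fixed $k$, no other plan of width $k$ improves on the worst-case order of this arrangement.

The results also bear on the decomposition of Wu and Golbasi (1998). Take one item and slack capacity, and set their multipliers to $\lambda^x=-c$, $\lambda^I=-h$, $\lambda^b=0$. The resource subproblem then has value zero, and the product subproblem is our problem. Solving it by a shortest path reports $z_1$ as a lower bound, although $z_1$ can be about $\sqrt T/2$ times the optimum. General multipliers introduce time-varying production and delivery costs, which our upper bounds do not cover.

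## 4. Worst-Case Instances

We now construct instances that match the upper bounds, beginning with the shortest path algorithm itself.

**Theorem 5.** *We have $\rho_1^{\rm stat}(T)\ge\sqrt{T+1}/2$, even with two facilities.*

**Proof:** Put $N=\lfloor\sqrt{T+1}\rfloor-1$. The claim is trivial if $N=0$. Otherwise, use $N+1$ stretches of $N$ periods with unit demand, separated by $N$ single *peak* periods with demand $\varepsilon^{-2}$. This takes $N(N+2)\le T$ periods. Let
$$(K_1,c_1,h_1)=(N,\varepsilon,0),\qquad (K_2,c_2,h_2)=(1,0,1/\varepsilon).$$
One lot at facility 1 for the stretches, and one lot at facility 2 for each peak, cost $2N+\varepsilon N(N+1)$.

In a plan of width one costing less than $1/\varepsilon$, facility 1 serves no peak and facility 2 carries no stock. Every peak thus has a setup at facility 2, and facility 1 is inactive there. Each stretch then needs one setup at facility 1 or $N$ setups at facility 2. The cost is at least $N(N+2)$. As $\varepsilon\to0$, the ratio of these bounds tends to $(N+2)/2>\sqrt{T+1}/2$. □

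**Theorem 6.** *Let $R\ge2$ and $L\ge k\ge1$ be integers. There is a stationary instance with at most $2R^{4L-2}$ periods, and a ranked instance with at most $(L+1)R^{L+1}$ periods, each having $L+1$ facilities and*
$$\frac{z_k}{z^*}\ge\frac{L+1-k}{L+1}\cdot\frac R{10}.$$

**Proof:** *Construction.* A block of level 0 is a single period with demand 1, called a *peak*. For $i\ge1$, a block of level $i$ consists of $R$ consecutive *cells* of level $i$. Each cell is a block of level $i-1$ followed by a *gap* of level $i$. The gap has $g_i$ periods, each with demand $d_i=1/(Rg_i)$. Thus the $R$ gaps of a block have total demand 1.

The horizon is one block of level $L$. The facilities are $0,\dots,L$, with $K_i=c_i=R^i$. The two instances are completed as follows.

- *Stationary.* Set $g_i=R^{4i-3}$ and $h_i=R^{2-3i}$ for $i\ge1$, and set $h_0=R^{L+1}$.
- *Ranked.* Set $g_i=R^i$. Let $h_{it}=0$ if $t$ and $t+1$ lie in a common block of level $i$, and $h_{it}=R^{L+1}$ otherwise. Then $h_{0t}\ge\dots\ge h_{Lt}$.

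The block lengths satisfy $\ell_0=1$ and $\ell_i=R(\ell_{i-1}+g_i)$. By induction, for $i\ge1$, we have $\ell_i\le2R^{4i-2}$ in the stationary instance and $\ell_i\le(i+1)R^{i+1}$ in the ranked instance.

*A cheap plan.* At the start of each block of level $i$, produce one lot at facility $i$. It serves the block's $R$ gaps, or the peak if $i=0$. Its setup and production costs are each $R^i$. Its holding cost is zero in the ranked instance and for $i=0$, and otherwise is at most $h_i\ell_i\le2R^i$. There are $R^{L-i}$ blocks of level $i$, so
$$z^*\le4(L+1)R^L. \tag{4}$$

*Counting failures.* Take any plan of width at most $k$, with cost $S+V$. A peak *fails* if facility 0 is inactive there. A cell of level $i$ *fails* if facility $i$ is inactive at one of its peaks. Let $F_0$ count the failed peaks and $F_i$ the failed cells of level $i$.

At each of the $R^L$ peaks, at least $L+1-k$ facilities are inactive. A cell of level $i$ contains $R^{i-1}$ peaks. Therefore
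$$RF_0+\sum_{i=1}^LR^iF_i\ge(L+1-k)R^{L+1}. \tag{5}$$
We show that the left side is at most $V+\frac73S$.

A failed peak is served by a facility $j\ge1$, so its variable cost is at least $R$.

A failed cell of level $i$ that contains a setup at facility $i$ is paid for by that setup. Cells of the same level are disjoint, so such cells contribute at most $S$ in total.

In any other failed cell of level $i$, facility $i$ serves no period of the gap. To do so it would have to carry stock through every peak of the cell. Let $\Gamma$ be the union of these gaps over all levels. Give each period $t\in\Gamma$ of level $i$ the value
$$v_t=R^i/g_i=d_iR^{i+1}.$$
The values in each such gap add up to $R^i$. It remains to prove
$$\sum_{t\in\Gamma}\big(v_t-D_tu(t)\big)\le\tfrac43S. \tag{6}$$

A term of level $i$ is positive only if $u(t)<R^{i+1}$. This excludes facilities $j>i$, and facility $i$ is already excluded. So fix one lot at a facility $j$, and consider the periods of levels $i>j$ that it serves.

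In the stationary instance with $j\ge1$, a positive term requires an age below $R^{i+1}/h_j=R^{i+3j-1}$. There are at most $R^{i+3j-1}$ such periods, each of value $R^{3-3i}$. The lot therefore contributes at most
$$\sum_{i>j}R^{i+3j-1}R^{3-3i}=R^j\sum_{i>j}R^{2-2(i-j)}\le\tfrac43K_j.$$

In the stationary instance with $j=0$, carrying stock into such a period costs at least $R^{L+1}$ per unit. The same holds for every $j$ in the ranked instance, because a gap of level $i$ lies in no block of lower level. Only the production period can then give a positive term, and that term is at most $v_t\le1\le K_j$. This proves (6).

Failed peaks and $\Gamma$ are disjoint, so their variable costs total at most $V$. The left side of (5) is thus at most $V+\frac73S$, which gives
$$z_k\ge\tfrac37(L+1-k)R^{L+1}.$$
Dividing by (4) and using $3/28>1/10$ completes the proof. □

**Theorem 7.** *For every $k\ge1$,*
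$$\frac{\lfloor T/(k+1)\rfloor}{k+1}\le\rho_k^{\rm arb}(T)\le T.$$

**Proof:** For the upper bound, serve each demand by a one-period lot at the facility that serves it in an optimal plan. This costs at most $TS+V$.

For the lower bound, take facilities $0,\dots,k$ with $K_j=1$ and $c_j=0$. Let facility $t \bmod (k+1)$ *own* period $t$. For small $\varepsilon>0$, set $D_t=\varepsilon^{2t}$ and
$$h_{j,t-1}=\begin{cases}\varepsilon^{1-2t}&\text{if $j$ owns $t$,}\\ \varepsilon^{-1-2t}&\text{otherwise.}\end{cases}$$
Produce at all facilities in period 1 and serve each period from its owner. Period $t$ then has variable cost at most $t\varepsilon$, so $z^*\le k+1+T^2\varepsilon$.

Serving a period from stock carried by a non-owner costs at least $1/\varepsilon$. Hence, in a plan of width at most $k$ costing less than $1/\varepsilon$, any $k+1$ consecutive periods contain a setup. Otherwise each would be served from its owner's earlier stock, and all $k+1$ facilities would be active in the first of them. Such a plan costs at least $\lfloor T/(k+1)\rfloor$. Let $\varepsilon\to0$. □

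Table 1 collects the results. Its second and third lower bounds are Theorem 6 with $L=k$; they are trivial when the floor is below 2.

**Table 1. Bounds on the worst-case ratio $z_k/z^*$**

| Holding costs | Lower bound | Upper bound | Order for fixed $k$ |
|---|---|---|---|
| Stationary or ranked, $k=1$ | $\sqrt{T+1}/2$ | $1+\sqrt T/2$ | $T^{1/2}$ |
| Stationary | $\dfrac{\lfloor (T/2)^{1/(4k-2)}\rfloor}{10(k+1)}$ | $9k\lceil T^{1/(4k-2)}\rceil$ | $T^{1/(4k-2)}$ |
| Ranked | $\dfrac{\lfloor (T/(k+1))^{1/(k+1)}\rfloor}{10(k+1)}$ | $1+T^{1/(k+1)}$ | $T^{1/(k+1)}$ |
| Arbitrary | $\dfrac{\lfloor T/(k+1)\rfloor}{k+1}$ | $T$ | $T$ |

We close with three observations.

1. Stationary and ranked holding costs give the same order for the shortest path algorithm, but different orders for every fixed $k\ge2$. A second active facility reduces the ratio to order $T^{1/6}$ in the stationary case, against $T^{1/3}$ in the ranked case.

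2. The table determines the order for fixed $k$ only. For growing $k$ we can still locate the threshold for a bounded ratio. Theorem 6 with $L=2k-1$, together with Theorem 2, gives
$$\tfrac1{20}\big\lfloor(T/2)^{1/(8k-6)}\big\rfloor\le\rho_k^{\rm stat}(T)\le\rho_k^{\rm rank}(T)\le1+T^{1/(k+1)}.$$
Both ratios therefore stay bounded as $T\to\infty$ if and only if $k=\Omega(\log T)$. Taking $k\ge\log_2T$ guarantees a ratio of at most 3.

3. Some restriction on production costs is necessary. Take demands $(1,1/\varepsilon,1)$ with $0<\varepsilon<1$, and no setup costs. Give facility 1 production costs $(\varepsilon,1,1)$ and holding cost 0. Give facility 2 production costs $(1,0,1)$ and holding cost 1. Then $z^*\le2\varepsilon$. A plan of width one pays at least 1 for period 2 if facility 1 is active then, and at least 1 for period 3 otherwise. With time-varying production costs, the shortest path ratio is thus unbounded already for $T=3$.
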